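# A short proof of a corrected limit theorem for class labels

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Unclassified observations, finite mixtures, label switching, posterior consistency, counterexamples.
*AMS subject classifications:* 62F15, 62F12, 62H30.

## ABSTRACT

For unclassified data from an equally weighted mixture, a theorem of Cooley and MacEachern (1999) states that the posterior probability of each labelling of the true parameters converges to its normalized prior density. Two counterexamples show that the theorem is false under its printed hypotheses. A corrected version is given a short, self-contained proof. It assumes component densities continuous in the parameter, identifiability up to labels, a continuous prior density positive at some labelling, Kullback–Leibler support, and a test of the truth against all parameters outside some compact set. For an open parameter space, and given the other assumptions, the last condition is necessary for the conclusion to hold for every such prior.

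## RÉSUMÉ

Pour des données non classifiées issues d'un mélange à poids égaux, un théorème de Cooley et MacEachern (1999) affirme que la probabilité a posteriori de chaque étiquetage des vrais paramètres converge vers sa densité a priori normalisée. Deux contre-exemples montrent que les hypothèses publiées ne suffisent pas. Une version corrigée est démontrée brièvement, sous des conditions de continuité, d'identifiabilité, de positivité a priori, de support de Kullback–Leibler et d'existence d'un test hors d'un compact. Si l'espace paramétrique est ouvert, et sous les autres hypothèses, la dernière condition est nécessaire pour que la conclusion vaille pour toutes ces lois a priori.

## 1. INTRODUCTION

Suppose that objects are drawn from $K$ equally likely populations, and that their features are recorded but their class memberships are not. Such data can reveal the $K$ population parameters, but not which parameter belongs to which population. Cooley and MacEachern (1999), hereafter CM, made this precise. Their main theorem (their Result 2) says that the posterior probability of each labelling converges almost surely to its share of the prior density. Kunkel and Peruggia (2018) later used it to study anchored mixtures.

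CM's argument has three parts: a lemma transferring regularity conditions from the components to the mixture, the theorem of Berk (1966), and two-sided bounds on posterior ratios. The shortest alternative we know in the literature keeps those bounds and obtains concentration from the weak consistency theorem of Schwartz (1965), together with the sequential identifiability of Bariletto, Flores and Walker (2025). Doob's theorem needs fewer assumptions, but leaves out a null set of true values (Miller 2022).

The theorem cannot be proved as printed, because it is false, even for identifiable mixtures. We prove its conclusion after replacing two of its hypotheses by a Kullback–Leibler condition and a tail condition. Neither new condition can be dropped. Among continuous, identifiable models with an open parameter space and the Kullback–Leibler condition, our version covers *every* model for which CM's conclusion holds for all their priors. It also covers normal populations with unknown covariances, which the printed hypotheses exclude.

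The proof has three short steps, and the only limit theorem for random samples that it invokes is the ordinary strong law. It uses no consistency theorem, uniform law of large numbers, exponential tests or Hellinger affinities. Each step has antecedents:

- The first replaces the two-sided bounds by an exact identity. It is a case of the principle that data do not revise the conditional prior given the identified parameter (Poirier 1998).
- The second is the compactness argument of Wald (1949), with a single event in place of an integrable envelope.
- The third proves a form of Schwartz's theorem, using a product of betting factors (see Shafer 2021) in place of a sequence of tests. Walker (2004) and Choi and Ramamoorthi (2008) give related proofs based on affinities.

Section 2 states the results, Section 3 contains the normal model and the counterexamples, and Section 4 concludes. Proofs are in the Appendix.

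## 2. NOTATION AND THEORETICAL RESULTS

Let $\Theta\subset\mathbb R^m$ be a Borel set. For $\eta\in\Theta$, let $G_\eta$ be a distribution on $\mathbb R^d$ with density $g(\cdot|\eta)$ relative to a $\sigma$-finite measure $\mu$. For $\theta=(\eta_1,\dots,\eta_K)\in\Theta^K$, let $F_\theta$ have density

$$f(x|\theta)=\frac1K\sum_{i=1}^K g(x|\eta_i).$$

Write $P_\theta$ and $E_\theta$ for probability and expectation when $X_1,X_2,\dots$ are independent with law $F_\theta$. The true value is $\theta_0=(\eta_{01},\dots,\eta_{0K})$, and $P$, $E$ and "a.s." refer to it. The set of permutations of $\theta_0$ is $\Theta_0$, and $N_\epsilon(\theta)$ is the open $\epsilon$-ball in $\Theta^K$. Put

$$H(x|\theta)=\log\frac{f(x|\theta)}{f(x|\theta_0)},\qquad \kappa(\theta)=-EH(X_1|\theta),\qquad L_n(\theta)=\prod_{j=1}^n\frac{f(X_j|\theta)}{f(X_j|\theta_0)}.$$

A prior $\Pi$ has posterior $\Pi_n(A)=\int_AL_n\,d\Pi\big/\int L_n\,d\Pi$. For any nonnegative function $Y$ of $X_1,\dots,X_n$,

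$$E\{YL_n(\theta)\}\le E_\theta Y.\tag{1}$$

Call a prior *regular* if it has a continuous Lebesgue density $\pi$ on $\Theta^K$ that is positive at some point of $\Theta_0$. CM assert that, for a regular prior, for $\theta'\in\Theta_0$, and for $\epsilon$ such that the balls around the points of $\Theta_0$ are disjoint,

$$\Pi_n\{N_\epsilon(\theta')\}\longrightarrow\frac{\pi(\theta')}{\sum_{\theta\in\Theta_0}\pi(\theta)}\qquad\text{a.s.}\tag{2}$$

(They write that the balls have empty intersection. We read this as pairwise disjointness, since otherwise one ball may contain two labellings.) Their hypotheses are the following, where $H^i(x|\eta)=\log\{g(x|\eta)/g(x|\eta_{0i})\}$ and the expectations in (A2) and (A3) are under $G_{\eta_{0i}}$.

**(A1)** $g$ is jointly measurable, and $g(x|\cdot)$ is continuous on $\Theta$ for $F_{\theta_0}$-almost every $x$.

**(A2)** For each $i$ and each real $r$, there are an integer $p$ and a set $D\subset\Theta$ with compact complement such that $\sup_{\eta\in D}p^{-1}\sum_{j\le p}H^i(X_j|\eta)$ has expectation at most $r$.

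**(A3)** For each $i$, $\sup_{\eta\in\Theta}H^i(X_1|\eta)$ has finite expectation.

They also take identifiability for granted, in their display (2):

**(I)** $F_\theta=F_{\theta_0}$ only if $\theta\in\Theta_0$.

We keep (A1) and (I), and replace (A2) and (A3). Call a Borel set $S\subset\Theta^K$ *separated* if it is empty, or if some statistic $\phi=\phi(X_1,\dots,X_p)$ with values in $[0,1]$ satisfies $\sup_{\theta\in S}E_\theta\phi<E\phi$.

**(C1)** For every $\delta>0$, the set $\{\theta\in N_\delta(\theta_0):\kappa(\theta)<\delta\}$ has positive Lebesgue measure.

**(C2)** The complement of some compact set $C\subset\Theta^K$ is separated.

**RESULT 1.** *Assume (A1), (I), (C1) and (C2), and let the prior be regular. For every Borel set $A\subset\Theta^K$ whose boundary contains no point of $\Theta_0$,*

$$\Pi_n(A)\longrightarrow\frac{\sum_{\theta\in\Theta_0\cap A}\pi(\theta)}{\sum_{\theta\in\Theta_0}\pi(\theta)}\qquad a.s.$$

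*In particular, (2) holds.*

Condition (C1) can be checked on the components. By convexity, $\kappa(\theta)$ is at most the average of the divergences $\mathrm{KL}(G_{\eta_{0i}},G_{\eta_i})$. So (C1) holds if $\Theta$ is open and each divergence tends to $0$ as $\eta_i\to\eta_{0i}$. We do not claim that (C1) is necessary; a remark in the Appendix gives a substitute that allows the support to move with the parameter.

The next lemma gives three ways to check (C2). The first is implied by the condition (B2) of Berk that CM set out to verify. The second is Wald's condition on the components. The third is a form of sequential identifiability.

**LEMMA 1.** *Under (A1), each of the following implies (C2).*

*(a) $E\sup_{\theta\in D}\log L_p(\theta)<0$ for some $p$ and some $D\subset\Theta^K$ with compact complement.*

*(b) There are compact sets $C_k\subset\Theta$ such that $\sup_{\eta\notin C_k}g(x|\eta)\to0$ for $F_{\theta_0}$-almost every $x$.*

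*(c) $\Theta$ is open, and every sequence $\theta_k$ with $F_{\theta_k}\to F_{\theta_0}$ weakly has a subsequence converging in $\Theta^K$.*

No weaker tail condition would serve in Result 1.

**RESULT 2.** *Suppose that $\Theta$ is open, that (A1) and (I) hold, and that (C2) fails. Then there is a continuous, everywhere positive prior density for which $\liminf_n\Pi_n(C)=0$ a.s. for every compact $C\subset\Theta^K$. Hence, for open $\Theta$ and under (A1), (I) and (C1), statement (2) holds for all regular priors if and only if (C2) holds.*

The proof uses the duality between tests and convex hulls due to Le Cam (see Kraft 1955). For a single fixed prior, Barron (1988) gives a related characterization of exponential consistency.

CM's companion theorem for priors with atoms (their Result 3) needs none of their continuity or tail conditions. It is essentially the theorem of Doob (1949) at an atom.

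**RESULT 3.** *If $g$ is jointly measurable, (I) holds and $\Pi(\Theta_0)>0$, then $\Pi_n(\{\theta'\})\to\Pi(\{\theta'\})/\Pi(\Theta_0)$ a.s. for each $\theta'\in\Theta_0$.*

## 3. EXAMPLES

**Normal populations.** Let $\eta$ consist of a mean vector and a positive definite covariance matrix, as in CM's analysis of the crab data. The likelihood is unbounded, so (A3) fails. Conditions (A1) and (C1) are immediate. Condition (I) holds because finite normal mixtures determine their mixing distributions (Yakowitz and Spragins 1968).

For (C2), suppose that $F_{\theta_k}\to F_{\theta_0}$ weakly. Each component is at most $KF_{\theta_k}$, so the components are tight, and their means and covariances converge along a subsequence. The limiting normal laws average to $F_{\theta_0}$, which has a density, so none is degenerate. Lemma 1(c) applies, and (2) holds for every regular prior.

The two counterexamples have $K=2$. Both satisfy (A1)–(A3), and both are identifiable up to labels at every parameter value.

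**Counterexample 1: (C1) cannot be dropped.** Take $\Theta=\mathbb R$ and $\theta_0=(-1,1)$. Let $\varphi$ be the standard normal density, and let $q(z)=ze^{-z}$ for $z>0$ and $q(z)=0$ otherwise. Choose a continuous $a:\mathbb R\to[0,2]$ that vanishes on $\{-1,1\}\cup[2,3]$ and satisfies

$$a(\eta)=\{\log(1/r)\}^{-1/6}\qquad\text{when } r=\big||\eta|-1\big|\in(0,\tfrac12].$$

For $x=(y,z)$, put $g(x|\eta)=\varphi(y-\eta)\,q\{z-a(\eta)\}$. Since $q(z-a)\le e^2q(z)$,

$$H^i(x|\eta)\le 2+\tfrac12(y-\eta_{0i})^2-\tfrac12(y-\eta)^2.$$

This gives (A3), and (A2) with $p=1$. Condition (A1) is clear, the $y$-marginal gives identifiability, and Lemma 1(b) gives (C2).

Take any continuous positive prior density, and let $N=N_{1/2}(\theta')$ with $\theta'\in\Theta_0$. Write $X_j=(Y_j,Z_j)$. For $0<t\le1$,

$$P\Big(\min_{j\le n}Z_j>t\Big)=\{(1+t)e^{-t}\}^n\le e^{-nt^2/4}.$$

By the Borel–Cantelli lemma, $\min_{j\le n}Z_j\le n^{-1/3}$ for all large $n$, a.s. A point $\theta\in N$ then has $L_n(\theta)>0$ only if $a(\eta_i)<n^{-1/3}$ for some $i$, that is, only if $|\eta_i-\eta_i'|<e^{-n^2}$. These points have prior mass $O(e^{-n^2})$.

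Direct comparison of the densities gives $H(x|\theta)\le(5+y^2)/2$ for all $\theta$, and $H(x|\theta)\ge-(|y|+3)^2/2$ for $\theta\in[2,3]^2$. By the strong law, almost surely,

$$\int_NL_n\,d\Pi\le e^{-n^2+O(n)},\qquad\int L_n\,d\Pi\ge e^{-O(n)}.$$

Thus $\Pi_n(N)\to0$ a.s. for both labellings, contrary to (2).

**Counterexample 2: (C2) cannot be dropped.** Take $\Theta=(-1,1)$, $\theta_0=(-\frac12,\frac12)$ and the sample space $\{\pm1,\pm2,\pm3,\pm4\}$. Put $s(\eta)=(1-\eta^2)(\eta^2-\frac14)$ and

$$g(\pm j|\eta)=\frac{1\pm c_j(\eta)}8,\qquad(c_1,c_2,c_3,c_4)=(\eta,\ \eta^3,\ s,\ \eta^2s).$$

These probabilities are positive and continuous, so (A1), (A3) and (C1) hold. Condition (A2) holds with $p=2$. Indeed, $H^i$ is bounded above, and the sample $(1,-1)$ has likelihood $(1-\eta^2)/64$, which tends to $0$ as $|\eta|\to1$.

The law $F_\theta$ determines the four sums $c_j(\eta_1)+c_j(\eta_2)$. If $\eta_1+\eta_2\ne0$, the first two determine $\eta_1\eta_2$, and hence the unordered pair. If $\eta_1+\eta_2=0$, the last two determine $s(\eta_1)$ and $\eta_1^2s(\eta_1)$. These give $\eta_1^2$ by division, unless $s(\eta_1)=0$, in which case $\eta_1^2=\frac14$. So the mixture is identifiable.

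However, $F_{\theta_0}$ is uniform, and $F_{(-\eta,\eta)}$ tends to the uniform law as $\eta\uparrow1$. Hence $E_{(-\eta,\eta)}\phi\to E\phi$ for every statistic $\phi$, and (C2) fails. By Result 2, statement (2) fails for some continuous positive prior density.

This example also locates an error in the published proof. CM's Lemma 1 claims that (A1)–(A3) imply Berk's condition (B2). By our Lemma 1(a) they would then imply (C2), which they do not.

## 4. CONCLUSION

For a regular prior, CM's limit follows from one averaging identity once the posterior concentrates near the true labellings. Under (A1), (I), (C1) and (C2), that concentration follows from compactness and the strong law. The printed hypotheses do not ensure it: they allow the likelihood to vanish on almost all of a neighbourhood of the truth, and they allow remote components to imitate the true mixture. Neither defect occurs for normal populations, so the limit on which CM base their elicitation method is valid in the model where they use it.

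## APPENDIX

Under (A1), let $\mathcal X_0$ be a measurable set with $F_{\theta_0}(\mathcal X_0)=1$ on which $f(x|\theta_0)>0$ and $g(x|\cdot)$ is continuous. On $\mathcal X_0$, suprema over parameters can be taken along countable dense sets, so they are measurable.

***Proof of Result 1.***

*Step 1: average over the labels.* Let $\sigma$ range over the $K!$ permutations of the components, and put

$$\bar\pi(\theta)=\sum_\sigma\pi(\sigma\theta),\qquad w(\theta)=\frac{\sum_\sigma1_A(\sigma\theta)\,\pi(\sigma\theta)}{\bar\pi(\theta)},$$

with $w=0$ where $\bar\pi=0$. Since $L_n$, $w$ and Lebesgue measure are permutation invariant,

$$\int_AL_n\pi\,d\theta=\frac1{K!}\int L_nw\bar\pi\,d\theta=\int L_nw\pi\,d\theta.$$

That is, $\Pi_n(A)=\int w\,d\Pi_n$. The function $w$ lies in $[0,1]$. At each point of $\Theta_0$ it is continuous and equals the asserted limit $w_0$, because every point of $\Theta_0$ occurs equally often among the $\sigma\theta_0$. So for each $\delta>0$ there is an open $U\supset\Theta_0$ with

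$$|\Pi_n(A)-w_0|\le\delta+\Pi_n(U^c).$$

It remains to show that $\Pi_n(U^c)\to0$ a.s.

*Step 2: finitely many separated sets cover $U^c$.* Fix $\theta_1\notin\Theta_0$. By continuity, the sets

$$A_k=\{x\in\mathcal X_0:\ f(x|\theta)\le(1-1/k)f(x|\theta_0)\ \text{ for all }\theta\in N_{1/k}(\theta_1)\}$$

have union $\{x\in\mathcal X_0:f(x|\theta_1)<f(x|\theta_0)\}$. By (I), this union has positive $F_{\theta_0}$-measure, and hence so does some $A_k$. As $F_\theta(A_k)\le(1-1/k)F_{\theta_0}(A_k)$ on $N_{1/k}(\theta_1)$, that ball is separated. Finitely many such balls cover the compact set $C\setminus U$, and $C^c$ is separated by (C2).

*Step 3: a separated set $S$ has $\Pi_n(S)\to0$ a.s.* Let $\phi$, a function of $p$ observations, separate $S\neq\emptyset$. Put

$$b=\sup_{\theta\in S}E_\theta\phi,\qquad\gamma=E\phi-b,\qquad u=1+\tfrac12\gamma(\phi-b).$$

Then $E_\theta u\le1$ on $S$. Also $E\log u\ge\gamma^2/4$, because $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. Let $V_n$ be the product of the values of $u$ on the first $\lfloor n/p\rfloor$ consecutive blocks of $p$ observations. By (1) and independence,

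$$W_n=V_n\int_SL_n\,d\Pi$$

has mean at most $1$. Hence $\sum_nW_n/n^2<\infty$ a.s., and $W_n=o(n^2)$ a.s.

Let $c=\gamma^2/(8p)$ and $B=\{\kappa<c\}$. Since $\kappa$ is permutation invariant and $\pi$ is positive near a point of $\Theta_0$, (C1) gives $\Pi(B)>0$. From $H^+\le e^H$ we get $E|H(X_1|\theta)|\le2+c$ on $B$. By Fubini's theorem, $h(x)=\int H(x|\theta)\,\Pi(d\theta|B)$ is therefore $F_{\theta_0}$-integrable, with mean at least $-c$. Jensen's inequality gives $\int L_n\,d\Pi\ge\Pi(B)\exp\sum_{j\le n}h(X_j)>0$, so

$$\Pi_n(S)\le\frac{W_n}{\Pi(B)}\exp\Big\{-\log V_n-\sum_{j\le n}h(X_j)\Big\}.$$

By the strong law, the exponent divided by $n$ converges a.s. to a limit no greater than $-2c+c<0$. Thus $\Pi_n(S)\to0$ a.s. $\square$

*Remark.* For open $\Theta$, (C1) may be replaced in Result 1 by

$$\int|f(x|\theta)-f(x|\theta_0)|\,d\mu=O(|\theta-\theta_0|^\alpha)\quad\text{as }\theta\to\theta_0,\ \text{for some }\alpha>0.$$

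The argument is in the style of Le Cam (1973). Let $B_n$ be the ball of radius $n^{-3/\alpha}$ around a point of $\Theta_0$ where $\pi>0$. The $L^1$ distance between $n$-fold products is at most $n$ times that between the factors, so $E|L_n(\theta)-1|=O(n^{-2})$ uniformly on $B_n$. Hence $\int L_n\,\Pi(d\theta|B_n)\to1$ a.s. Then $\int L_n\,d\Pi$ decays at most polynomially, while $\int_SL_n\,d\Pi=W_n/V_n$ decays exponentially.

***Proof of Lemma 1.*** (a) For some $\rho<1$, the event

$$A=\{X_1,\dots,X_p\in\mathcal X_0,\ \sup\nolimits_DL_p\le\rho\}$$

has positive probability, and $P_\theta(A)\le\rho P(A)$ on $D$.

(b) For large $k$, the set

$$A=\{x\in\mathcal X_0:\ \sup\nolimits_{\eta\notin C_k}g(x|\eta)\le\tfrac12f(x|\theta_0)\}$$

has $F_{\theta_0}(A)>1-1/(2K)$. If $\theta\notin C_k^K$, some component gives $A$ mass at most $\frac12$. Hence $F_\theta(A)\le1-1/(2K)$.

(c) Enumerate $\mathbb Q^d$ as $q_1,q_2,\dots$, and identify each $F_\theta$ with its distribution function. Put $\psi_l(x)=1\{x\le q_l\}-F_{\theta_0}(q_l)$. We use a kernel statistic of the kind studied by Gretton et al. (2012):

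$$\phi=\tfrac12-\tfrac12\sum_l2^{-l}\psi_l(X_1)\psi_l(X_2),\qquad E_\theta\phi=\tfrac12-\tfrac12\sum_l2^{-l}\{F_\theta(q_l)-F_{\theta_0}(q_l)\}^2.$$

If (C2) failed, some sequence $\theta_k$ that eventually leaves every compact set would have $E_{\theta_k}\phi\to\frac12$. Then $F_{\theta_k}\to F_{\theta_0}$ weakly, contrary to (c). $\square$

The following lemma is used only for Results 2 and 3.

**LEMMA 2.** *If $g$ is jointly measurable and (I) holds, then for every prior, $M_n=\int_{\Theta_0^c}L_n\,d\Pi\to0$ a.s.*

*Proof.* The nonnegative supermartingale $M_n$ has an a.s. limit $M$. By (1) and Fatou's lemma,

$$E(M1_A)\le\int_{\Theta_0^c}P_\theta(A)\,\Pi(d\theta)$$

for every event $A$ depending on finitely many observations. By the monotone class theorem, this holds for all events. Let $A$ be the event that the empirical distribution function converges to $F_{\theta_0}$ on $\mathbb Q^d$. By the strong law and (I), $P(A)=1$ and the right side is $0$. $\square$

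***Proof of Result 2.*** Choose compact sets $C_k\subset\operatorname{int}C_{k+1}$ with union $\Theta^K$, and a continuous positive probability density $\pi_0$ on $\Theta^K$. By Lemma 2, there are $n_1<n_2<\cdots$ with

$$P\Big(\int L_{n_k}\pi_0\,d\theta>4^{-k}\Big)<2^{-k}.$$

Fix $k\ge1$. The true joint density of $n_k$ observations lies in the $L^1$-closed convex hull of the joint densities with $\theta\notin C_k$. Otherwise the Hahn–Banach theorem would supply a bounded statistic which, rescaled to $[0,1]$, separates $C_k^c$. So some finitely supported probability $Q$ on $C_k^c$ has $E|\int L_{n_k}\,dQ-1|<2^{-k-1}$. By Markov's inequality, $P(\int L_{n_k}\,dQ\le\frac12)<2^{-k}$.

Replace each atom of $Q$ by a narrow continuous bump. Since $L_{n_k}$ is a.s. continuous, sufficiently narrow bumps give a continuous probability density $\pi_k$, supported in $C_k^c$, with

$$P\Big(\int L_{n_k}\pi_k\,d\theta\le\tfrac12\Big)<2^{-k}.$$

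Let $\pi=\sum_{k\ge0}2^{-k-1}\pi_k$. The sum is locally finite, so $\pi$ is a continuous positive density, and on any compact $C$ it is bounded by a multiple of $\pi_0$. By the Borel–Cantelli lemma, almost surely for all large $k$,

$$\int_CL_{n_k}\pi\,d\theta=O(4^{-k}),\qquad\int L_{n_k}\pi\,d\theta\ge2^{-k-2}.$$

Hence $\Pi_{n_k}(C)\to0$ a.s. Taking $C$ to be a small closed ball around $\theta_0$ shows that (2) fails. Together with Result 1, this gives the equivalence. $\square$

***Proof of Result 3.*** Since $L_n=1$ on $\Theta_0$, we have $\Pi_n(\{\theta'\})=\Pi(\{\theta'\})/\{\Pi(\Theta_0)+M_n\}$. Apply Lemma 2. $\square$

## REFERENCES

Bariletto, N., Flores, B., and Walker, S.G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

Barron, A.R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Department of Statistics, University of Illinois.

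Berk, R.H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 37, 51–58.

Choi, T., and Ramamoorthi, R.V. (2008). Remarks on consistency of posterior distributions. *IMS Collections*, 3, 170–186.

Cooley, C.A., and MacEachern, S.N. (1999). Prior elicitation in the classification problem. *Canad. J. Statist.*, 27, 299–313.

Doob, J.L. (1949). Application of the theory of martingales. *Le Calcul des Probabilités et ses Applications*, CNRS, Paris, 23–27.

Gretton, A., Borgwardt, K.M., Rasch, M.J., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.*, 13, 723–773.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.*, 2, 125–142.

Kunkel, D., and Peruggia, M. (2018). Anchored Bayesian Gaussian mixture models. arXiv:1805.08304.

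Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 38–53.

Miller, J.W. (2022). Consistency of mixture models with a prior on the number of components. arXiv:2205.03384.

Poirier, D.J. (1998). Revising beliefs in nonidentified models. *Econometric Theory*, 14, 483–509.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, 4, 10–26.

Shafer, G. (2021). Testing by betting: A strategy for statistical and scientific communication. *J. Roy. Statist. Soc. Ser. A*, 184, 407–431.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, 20, 595–601.

Walker, S.G. (2004). New approaches to Bayesian consistency. *Ann. Statist.*, 32, 2028–2043.

Yakowitz, S.J., and Spragins, J.D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.*, 39, 209–214.
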